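# Minimum k-Modal Partitions of Random and of Sparse Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every fixed $k\ge0$, the minimum number of $k$-modal subsequences partitioning a uniformly random permutation of length $n$ is $(c_k+o(1))\sqrt n$ with high probability, for a constant $c_k>0$. The case $k=0$ is a limit law for the cochromatic number of a random permutation graph. If $k\to\infty$ and $k=o(n)$, the minimum is $(\kappa+o(1))\sqrt{n/k}$ with high probability, for a single constant $\kappa>0$.

For fixed $k$ and $\varepsilon$, there is a randomized online algorithm with look-ahead $O(\sqrt n)$ which is within a factor $1+\varepsilon$ of the offline optimum on a uniformly random permutation, with high probability. For fixed $k$ we also give a deterministic polynomial time approximation scheme for sparse permutations, which have boundedly many points in each cell of a grid with about $\sqrt n$ rows and columns. We do not obtain such a scheme for all permutations, and we do not evaluate the constants.

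**Keywords:** Random permutation; monotone sequence; $k$-modal sequence; cocoloring; approximation scheme; online algorithm; look-ahead

**MSC (2020):** 05A05, 60C05, 68W25, 68W27

## 1 Introduction

A uniformly random permutation of length $n$ typically needs $(2+o(1))\sqrt n$ parts in a partition into increasing subsequences. Hammersley [8] proved that the limit exists, and Logan and Shepp [11] and Vershik and Kerov [16] found its value. Here the minimum number of parts equals the length of a longest decreasing subsequence.

This equality is lost when parts may be increasing or decreasing. The problem becomes $\mathcal{NP}$-hard [17], although it is fixed parameter tractable [10]. The best published polynomial time ratio that we know of is the 1.71 of Fomin, Kratsch, and Novelli [7].

Di Stefano, Krause, Lübbecke, and Zimmermann [6] extend the hardness result to $k$-modal parts and give LP rounding algorithms. They also prove a logarithmic lower bound on the competitive ratio of online monotone partitioning; see also [4]. They ask whether a polynomial time approximation scheme (PTAS) exists, and what look-ahead can achieve. Their experiments use random permutations. For these, Steele [15] determined the length of a *longest* $k$-modal subsequence, answering a question of Chung [2]. We know of no corresponding limit theorem for minimum partitions, even for $k=0$.

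**Our Contribution.** We prove a limit theorem for each of the hard problems of [6] (Theorem 3), and extend it to growing $k$ (Theorem 7). For fixed $k$ and uniformly random input, look-ahead $O(\sqrt n)$ suffices for ratio $1+\varepsilon$ (Theorem 10). For sparse permutations we give a PTAS with a worst case guarantee (Theorem 8 and Corollary 9). It also succeeds with high probability on independent points with arbitrary bounded densities.

Hammersley's argument concatenates solutions along the diagonal of an $M\times M$ array of squares. A partition has to cover all $2M-1$ diagonals, so the same argument loses a factor of two. We use a different way to enlarge a solution. An optimal partition of a random instance defines a monotone function on the plane. At some scale, this function is almost affine on most cells. A cell with this property can be repeated many times, with fresh random points, to solve a much larger instance.

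Passing through locally affine height functions is familiar from variational principles [3]. The closest earlier use is by Sjöstrand [14], for maximum unions of decreasing subsequences. We also borrow the concentration of the number of uncolored elements from random graph coloring [12], and the dynamic program over portals from Arora [1].

**Motivation.** In the shunting model of [6], each part is the sequence of cars parked on one track. The permitted shape of a part depends on the ends at which the track can be entered and left. Our results say that for long random trains the number of tracks needed is predictable to first order. For $k$-modal tracks it can be nearly attained while seeing only a vanishing fraction of the train in advance. Minimum monotone partitions also give the mixed page number of separated ordered matchings [9].

## 2 Preliminaries

A sequence is *$k$-modal* if it is a concatenation of $k+1$ *runs* which are alternately increasing and decreasing. It is *upper $k$-modal* if the first run is increasing, and *lower $k$-modal* if it is decreasing. Runs may be empty, as in the network models of [6]. A *unimodec* sequence is the union of a decreasing and an upper 1-modal sequence with a common first element. The minimum partition problems are called $k$-MODAL, UPPER $k$-MODAL, and UNIMODEC. Problem MONOTONE is $0$-MODAL.

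A *drawing* of a permutation $S=[s_1,\dots,s_n]$ is a set of points $(x_i,y_{s_i})$ inside the unit square $U$, where $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Independent uniform points form a drawing of a uniformly random permutation.

**Unfolding.** All these problems have a common form. A *placement* is a map $(x,y)\mapsto(a\pm x,\,b\pm y)$ with integers $a,b$. It is *direct* if the two signs agree, and a *mirror* otherwise. A *type* is a list $\varphi_1,\dots,\varphi_h$ of placements with three properties:

- The squares $\varphi_j(U)$ are distinct.
- Placements into the same column of unit squares have the same first component. Placements into the same row have the same second component.
- Both a direct placement and a mirror occur.

A *labeling* assigns to each point $p$ a label $j$, and thereby an *image* $p^*=\varphi_j(p)$. A set of points is *feasible* if it has a labeling whose images form an increasing sequence. Let $z(S)$ be the minimum size of a partition into feasible sets. By the second property, it does not depend on the drawing.

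The placements play the role of the network components in [6].

- For UPPER $k$-MODAL with $k\ge1$, let $1\le j\le k+1$. Take $\varphi_j(x,y)=(x,j-1+y)$ for odd $j$, and $\varphi_j(x,y)=(x,j-y)$ for even $j$. Exchanging odd and even gives the lower version.
- For $k$-MODAL with $k\ge0$, take the upper and the lower list. Translate the second so that it lies entirely below and to the right of the first. No increasing sequence then meets both.
- For UNIMODEC, take $(-x,y)$, $(x,y)$, and $(x,2-y)$.

In the last case, a feasible set consists of a decreasing sequence $A$, an increasing sequence $B$ above $A$, and a decreasing sequence $C$ after $B$. Every unimodec sequence has this form. Conversely, the first element $s$ of such a set lies in $A\cup B$, after exchanging $A$ and $C$ if necessary when $B$ is empty. Then $A\cup\{s\}$ and $B\cup C\cup\{s\}$ show that the set is unimodec.

**Chains and Potentials.** Write $w\preceq w'$ if $w'$ lies weakly below and weakly to the right of $w$. A function on the plane is *monotone* if it is nondecreasing with respect to $\preceq$. A *chain* is a set of labeled points whose images are totally ordered by $\preceq$. It is a *$j$-chain* if all its labels are $j$.

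**Lemma 1** *(a) The number $z(S)$ is the minimum, over all labelings, of the size of a largest chain. Given a labeling, one can find in time $O(n\log n)$ a partition with as many parts as a largest chain has points.*

*(b) Any $N$ points can be partitioned in polynomial time into at most $2\sqrt N$ monotone sequences. They can be labeled so that every chain has at most $2\sqrt N$ points.*

**Proof.** For (a), scan the images from left to right. Append each to the sequence whose last image is highest among those below it, and open a new sequence if there is none. This standard greedy rule uses as many sequences as a longest decreasing sequence has elements, which is optimal.

For (b), remove increasing sequences of more than $\sqrt N$ points while this is possible. There are at most $\sqrt N$ removals, and the rest splits greedily into at most $\sqrt N$ decreasing sequences. Use a direct placement for the increasing parts and a mirror for the decreasing parts. A chain meets each part at most once. □

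The *potential* $u(w)$ of a labeling is the largest size of a chain whose images are all $\preceq w$. It is monotone, and for an optimal labeling $0\le u\le z(S)\le2\sqrt n$. A chain $C$ with first point $p$ and last point $q$ satisfies

$$|C|\le u(q^*)-u(p^*)+1, \tag{1}$$

since $C\setminus\{p\}$ extends every chain counted by $u(p^*)$.

**Lemma 2** *Take $n$ independent uniform points in $U$, a set $Y\subseteq[0,1]$ of measure at most $\theta$, and an integer $r\ge1$. With probability at least $1-2e^{-\sqrt{r\theta n}/2}$, every $(r-1)$-modal sequence in $[0,1]\times Y$ has at most $3\sqrt{r\theta n}$ points. The same holds for $Y\times[0,1]$.*

**Proof.** Let $s=\lceil3\sqrt{r\theta n}\rceil$. At most $2r^s$ permutations of length $s$ are $(r-1)$-modal, since the first direction and the run of each value determine such a permutation. The expected number of these sequences in the given set is therefore at most $2(r\theta n)^s/(s!)^2\le2(e^2/9)^s$. □

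We use McDiarmid's inequality [13] in the following form. Suppose that a function $D$ of $n$ independent variables changes by at most $b$ when one variable is changed. Then each of the events $D\le\mathbb ED-a$ and $D\ge\mathbb ED+a$ has probability at most $\exp(-2a^2/(b^2n))$.

## 3 Asymptotic Results

Let $S_n$ be a uniformly random permutation of length $n$.

**Theorem 3** *For every fixed type there is a constant $c>0$ with the following property. For each $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$,*

$$\Pr\bigl[z(S_n)\le(c-\varepsilon)\sqrt n\bigr]\le e^{-\delta n},\qquad \Pr\bigl[z(S_n)\ge(c+\varepsilon)\sqrt n\bigr]\le e^{-\delta\sqrt n}.$$

*In particular, this holds for* MONOTONE, *for* UNIMODEC, *and for* $k$-MODAL *and* UPPER $k$-MODAL *with fixed $k\ge1$.*

The exponents have the same orders as for longest increasing subsequences [5]. Define

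$$c=\inf\Bigl\{t:\ \limsup_{n\to\infty}\tfrac1n\log\Pr\bigl[z(S_n)\le t\sqrt n\bigr]=0\Bigr\}. \tag{2}$$

Then $0\le c\le2$, and the first inequality holds by definition. The work lies in the second. We show that a value attained with probability $e^{-o(n)}$ along some sequence of lengths is nearly attained, with high probability, at every large length.

### 3.1 Plans

Fix $0<\eta<1$. Divide $U$ into $M\times M$ equal *cells*. The *core* of a cell is the concentric square of side $(1-\eta)/M$. A *plan* consists of the number $M$, a set of at least $(1-\eta)M^2$ *good* cells, and *slopes* $\alpha_{Q,j},\beta_{Q,j}\ge0$ for each good cell $Q$ and each label $j$. The other cells are *bad*.

A monotone function $v$ *fits* the plan if

$$\Bigl|\,v(\varphi_j(q))-v(\varphi_j(p))-\alpha_{Q,j}|x_q-x_p|-\beta_{Q,j}|y_q-y_p|\,\Bigr|\le\frac\eta M \tag{3}$$

whenever $p,q$ lie in the core of a good cell $Q$ and $\varphi_j(p)\preceq\varphi_j(q)$.

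**Lemma 4** *There is a finite set of plans, depending only on $\eta$ and $h$, such that every monotone function with values in $[0,2]$ fits one of them.*

**Proof.** Let $v$ be such a function. For a label $j$, put $f=v\circ\varphi_j$, and reflect the coordinates of $U$ so that $f$ is nondecreasing in both. For a dyadic square $Q=[x_0,x_0+\ell]\times[y_0,y_0+\ell]$, set

$$A(Q)=\ell^{-2}\int_{y_0}^{y_0+\ell}\bigl(f(x_0+\ell,y)-f(x_0,y)\bigr)\,dy,$$

and define $B(Q)$ by exchanging the coordinates. Each of these numbers is the average of its values on the four children of $Q$. Follow the dyadic squares of side $2^{-s}$ which contain a uniform point, for $s=0,1,\dots$. Over all labels, this gives $2h$ nonnegative martingales $Z_s$, each of mean at most 2.

Put $L=8h/\eta$ and $\gamma=\eta/8$, and choose $R=2^r\ge24L/\eta$. Call a dyadic square *steep* if one of its $2h$ values exceeds $L$. Call it *uneven* if it is not steep, but one of its values differs by at least $\gamma$ from the corresponding value on one of its $R^2$ descendants $r$ levels below. By Markov's inequality, at most a fraction $\eta/2$ of each level is steep.

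The sum of $\mathbb Ee^{-Z_s}$ over the martingales is nondecreasing in $s$ and at most $2h$. Indeed, with $\Delta=Z_{s+r}-Z_s$,

$$\mathbb Ee^{-Z_{s+r}}-\mathbb Ee^{-Z_s}=\mathbb E\bigl[e^{-Z_s}(e^{-\Delta}-1+\Delta)\bigr].$$

The last factor is nonnegative, and at least $\gamma^2/3$ when $|\Delta|\ge\gamma$. If more than a fraction $\eta/2$ of level $s$ is uneven, the sum therefore grows by at least $\eta\gamma^2e^{-L}/(6R^2)$ between $s$ and $s+r$. This happens for only boundedly many of $s=0,r,2r,\dots$. Take the first of these levels at which it does not happen, and let $M=2^s$. Declare a cell good if it is neither steep nor uneven.

Consider a good cell $Q$ and a label $j$. Place the origin at the lower left corner of $Q$, and divide $Q$ into $R\times R$ squares of side $d=1/(MR)$. Let $V(a,b)$ be the average of $f$ on $\{ad\}\times[(b-1)d,bd]$. Let $H(a,b)$ be its average on $[(a-1)d,ad]\times\{bd\}$. Since $Q$ is good,

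$$|V(a,b)-V(a-1,b)-dA(Q)|\le\gamma d,\qquad |H(a,b)-H(a,b-1)-dB(Q)|\le\gamma d .$$

Let $p,q$ be any two points of the core, lying in the small squares $(a,b)$ and $(a',b')$. All four indices are between 2 and $R-1$. Monotonicity gives

$$f(q)\le H(a'+1,b'),\qquad H(a'+1,b-2)\le V(a'+1,b-1),\qquad V(a-1,b-1)\le f(p).$$

Telescoping $H$ along column $a'+1$ and $V$ along row $b-1$, we obtain

$$f(q)-f(p)\le A(Q)(x_q-x_p)+B(Q)(y_q-y_p)+6Ld+2\gamma/M .$$

The last two terms total at most $\eta/(2M)$. Exchanging $p$ and $q$ gives the matching lower bound. As slopes, take $A(Q)$ and $B(Q)$ rounded down to multiples of $\eta/4$. This adds an error of at most $\eta/(2M)$, and only finitely many plans can arise. □

### 3.2 Blocks

Fix slopes $(\alpha_j,\beta_j)_{j\le h}$ and a parameter $n$. The *excess* of a labeled point set is the maximum of

$$|C|-\sqrt n\,\bigl(\alpha_j\cdot\text{width}(C)+\beta_j\cdot\text{height}(C)\bigr)$$

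over all labels $j$ and all $j$-chains $C$. The empty chain contributes 0. Let $\mathrm{ex}(P)$ be the minimum excess over all labelings of $P$. By restriction and by Lemma 1(b),

$$\mathrm{ex}(P)\le\mathrm{ex}(P\cup P')\le\mathrm{ex}(P)+2\sqrt{|P'|}. \tag{4}$$

For a good cell $Q$ of a plan, let $X_m(Q)$ be $\mathrm{ex}(P)$ with the slopes of $Q$, where $P$ is a Poisson process of intensity $n$ in a square of side $m/\sqrt n$. By scaling, its distribution does not depend on $n$.

**Lemma 5** *Let $t>c$, $0<\eta<1$, and $\rho=6\sqrt\eta$. There are a plan, a monotone function $v$ with values in $[0,t]$ which fits it, and a number $m$ such that*

$$\mathbb E\exp\bigl(X_m(Q)/(\rho m)\bigr)\le4\quad\text{for every good cell }Q.$$

**Proof.** Call a plan from Lemma 4 *admissible* if some monotone function with values in $[0,t]$ fits it. Take $n$ independent uniform points. For an admissible plan, put $m=\sqrt n/M$. For each good cell $Q$, let $D_Q$ be the least number of points that must be deleted from its core so that the remaining points of the core have $\mathrm{ex}\le2\eta m$.

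Suppose that $z\le t\sqrt n$, and let $u$ be the potential of an optimal labeling. Then $u/\sqrt n$ fits an admissible plan. By (1) and (3), the points in each good core have excess at most $1+\eta m$. For large $n$, all $D_Q$ of this plan are therefore zero.

There are finitely many plans. By (2), one admissible plan satisfies

$$\Pr[D_Q=0\text{ for all good }Q]\ge e^{-o(n)}$$

along an infinite sequence of $n$. We fix this plan and take all limits along this sequence.

By the first inequality of (4), inserting a point increases $D_Q$ by 0 or 1. Hence moving a point changes $D_Q$ by at most 1. McDiarmid's inequality gives $\Pr[D_Q=0]\le\exp(-2(\mathbb ED_Q)^2/n)$, so $\mathbb ED_Q=o(n)=o(m^2)$. This remains true for a Poisson process of intensity $n$, which is obtained by inserting or deleting at most $\sqrt n$ points in expectation.

The cell $Q$ has side $m/\sqrt n$. With probability tending to 1, the Poisson process has $D_Q\le\eta m^2$, and at most $3\eta m^2$ of its points lie in $Q$ outside the core. In that case (4) yields

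$$X_m(Q)\le2\eta m+2\sqrt{4\eta m^2}\le\rho m .$$

In every case $X_m(Q)/m\le2\sqrt N/m\le1+N/m^2$, where $N$ is Poisson with mean $m^2$. Thus $\mathbb E\exp(2X_m(Q)/(\rho m))$ stays bounded. By the Cauchy–Schwarz inequality, the expectation in the lemma is at most $e+o(1)$. Any sufficiently large $m$ of the sequence works for all good cells. □

### 3.3 The Limit Law

Fix the plan, the function $v$, and the number $m$ of Lemma 5. From now on $n$ is arbitrary and large. Tile the plane with *blocks* of side $m/\sqrt n$, starting at the origin. A block is *active* if it lies in the core of a good cell.

List the bad cells column by column, and apply Lemma 1(b) to their row numbers, breaking ties arbitrarily. This splits the bad cells into at most $2\sqrt\eta\,M$ weakly increasing or weakly decreasing sequences.

**Algorithm: Block Labeling**

- *In each active block, choose a labeling of minimum excess for the slopes of its cell.*
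- *Use one fixed direct placement for all points in the increasing sequences of bad cells. Use one fixed mirror for all points in the decreasing sequences.*
- *Give label 1 to every remaining point.*

**Lemma 6** *On $n$ independent uniform points, with probability $1-e^{-\Omega(\sqrt n)}$, every chain of* BLOCK LABELING *has at most $(t+100h\eta^{1/4})\sqrt n$ points.*

**Proof.** We bound separately the points of a chain which are labeled in each of the three steps. Lemma 2 is applied to a number of sets that does not depend on $n$.

*Remaining points.* For large $n$, these lie within distance $\eta/M$ of a line of the $M\times M$ grid. They are contained in $([0,1]\times Y)\cup(Y\times[0,1])$ for a fixed set $Y$ of measure $2\eta$. By Lemma 2, they contribute at most $6\sqrt{2\eta n}$.

*Bad cells.* The points of the chain which received the direct placement form a decreasing sequence in $U$. Consider the cells it meets in one weakly increasing sequence of cells. Any two of them share a row or a column, so all of them lie in a single row or a single column. These points of the chain therefore lie in at most $2\sqrt\eta M$ rows and at most $2\sqrt\eta M$ columns. Lemma 2, applied to all such sets of rows and of columns, bounds their number by $6\sqrt{2n}\,\eta^{1/4}$. The same bound holds for the mirror.

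*Active blocks.* Fix a label $j$ and a good cell $Q$. Among the points of the chain with label $j$ in active blocks of $Q$, let $p$ be the first and $q$ the last. The portions in the individual blocks are consecutive. Their widths add up to at most $|x_q-x_p|$, and their heights to at most $|y_q-y_p|$. By (3), the number of these points is at most

$$\sqrt n\,\bigl(v(q^*)-v(p^*)+\eta/M\bigr)$$

plus the excesses of the blocks met.

The squares $\varphi_j(Q)$ have disjoint interiors. The chain visits at most $2Mh$ of them, each in one consecutive stretch. Since $v$ is monotone with values in $[0,t]$, the displayed terms add up to at most $(t+2h\eta)\sqrt n$.

It remains to add the excesses. Let $K=\lceil\sqrt n/m\rceil$. For each label, the blocks met lie on a monotone path between opposite corners of the $K\times K$ array of blocks. There are at most $2\cdot4^K$ such paths, each with fewer than $2K$ blocks. For a Poisson process of intensity $n$, the excesses of the active blocks are independent. By Lemma 5 and Markov's inequality, the probability that some path has total excess above $6\rho mK$ is at most

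$$2\cdot4^K\cdot4^{2K}e^{-6K}=e^{-\Omega(\sqrt n)} .$$

Conditioning on exactly $n$ points in $U$ multiplies this probability by $O(\sqrt n)$. Outside this event, the excesses contribute at most $6h\rho mK\le72h\sqrt{\eta n}$.

Adding the contributions proves the lemma. □

**Proof of Theorem 3.** Choose $t=c+\varepsilon/2$ and $\eta$ with $100h\eta^{1/4}<\varepsilon/2$. Lemmas 1(a) and 6 give the second inequality.

A feasible set is a union of $h$ monotone sequences. By Lemma 2, $z(S_n)\ge\sqrt n/(3h)$ with high probability. Together with the second inequality, this gives $c\ge1/(3h)$. □

### 3.4 Growing Modality

For even $h$, let $c(h)$ be the constant of Theorem 3 for UPPER $(h-1)$-MODAL. Put

$$\kappa=\inf_{h\text{ even}}c(h)\sqrt h .$$

Lemma 2 shows that $\kappa\ge1/3$.

**Theorem 7** *Let $k=k(n)\to\infty$ with $k=o(n)$. For both* $k$-MODAL *and* UPPER $k$-MODAL, *the ratio $z(S_n)/\sqrt{n/k}$ converges to $\kappa$ in probability.*

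**Proof.** Say that a sequence has *size* $2g$ if it is written as $2g$ alternating runs, the first increasing. Sizes add under concatenation, and a monotone sequence can be given size 2. Cutting into $g$ consecutive groups and applying Lemma 1(b) to each shows that

$$\text{any }N\text{ elements split into at most }2\sqrt{\lceil N/g\rceil}\text{ sequences of size }2g. \tag{5}$$

It suffices to prove the upper bound for UPPER $k$-MODAL and the lower bound for $k$-MODAL.

*Upper bound.* Fix an even $h$ and $\varepsilon>0$. Cut $S_n$ into $G=\lfloor(k+1)/h\rfloor$ consecutive groups of nearly equal length. This length tends to infinity. By Theorem 3, each group splits with probability $1-o(1)$ into at most $(c(h)+\varepsilon)\sqrt{n/G}$ sequences of size $h$. Concatenate these solutions.

With high probability, the groups that fail contain $o(n)$ elements. By (5) with $g=\lfloor(k+1)/2\rfloor$, they need $o(\sqrt{n/k})$ further sequences. The total is at most $((c(h)+\varepsilon)\sqrt h+o(1))\sqrt{n/k}$. By the choice of $h$ and then $\varepsilon$, the coefficient can be made arbitrarily close to $\kappa$.

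*Lower bound.* Suppose that for infinitely many $n$, with probability at least $\delta>0$, there is a partition into $\tau=\lfloor t\sqrt{n/k}\rfloor$ possibly empty $k$-modal sequences. We show that $\kappa\le t$.

Fix a positive integer $a$, and let $H=a+5$ and $T=2H^3$. Take $G=\lfloor k/a\rfloor$ consecutive groups of length $n'=\lfloor n/G\rfloor$. Then $n'\to\infty$ and $\tau=(t+o(1))\sqrt{n'/a}$.

Restrict one $k$-modal sequence to the groups. This produces at most $k+G$ runs, and each restriction needs at most two empty runs as padding. For large $n$, the sizes therefore total at most $k+3G\le(a+4)G$. Consequently, in at least a fraction $1/H$ of the groups, the $\tau$ restrictions have total size at most $\tau H$. Each group has the pattern of a uniformly random permutation. Hence $S_{n'}$ has a partition into $\tau$ sequences of total size at most $\tau H$ with probability at least $\delta/H$.

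In such a partition, replace the sequences of size above $T$ by empty ones. By Lemma 2, with high probability, every sequence of size $r>T$ has at most $3\sqrt{rn'}\le3r\sqrt{n'/T}$ elements, simultaneously for all $r$. For large $n'$, the number of elements lost is then at most

$$3\tau H\sqrt{n'/T}\le3tn'/a .$$

Now consider $S_N$ with $N=Tn'$. Its $T$ consecutive groups have independent patterns. With probability bounded away from zero, all of them have partial partitions as above.

Concatenate these group by group, always pairing the current sequences in increasing order of size with the new ones in decreasing order of size. The difference between the largest and the smallest size then stays at most $T$. The final average size is at most $TH$, so every size is at most $h=T(H+1)$. Cover the lost elements using (5) with $g=h/2$. Since $h$ is fixed and $N\to\infty$, Theorem 3 gives

$$\kappa\le c(h)\sqrt h\le t\sqrt{1+6/a}+2\sqrt{6t/a}.$$

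Let $a\to\infty$. □

## 4 Approximation Algorithms

We turn to guarantees for individual inputs. Let $K$ be the least power of two with $K\ge\sqrt n$, and divide $U$ into $K\times K$ cells. The input is a drawing of $S$ with no point on a grid line. One may take the equally spaced drawing, slightly shifted if necessary.

Let $N_\Lambda$ be the number of points which lie in cells containing more than $\Lambda$ points. The drawing is *$\Lambda$-sparse* if $N_\Lambda=0$.

**Theorem 8** *Fix a type, an integer $\Lambda\ge1$, and $0<\varepsilon<1$. There is a deterministic polynomial time algorithm which, given any drawing of $S$, finds a partition of size at most*

$$z(S)+\varepsilon\sqrt n+2\sqrt{N_\Lambda}.$$

**Proof.** Set aside the $N_\Lambda$ points in overfull cells, and cover them using Lemma 1(b). Scale $U$ and the plane by $K$, so that cells are unit squares. The squares $\varphi_j(U)$ lie in an integer box of side $WK$, where $W$ depends only on the type.

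Let $\lambda=\lceil2048W\Lambda/\varepsilon^2\rceil$. Let $\ell_0$ and $J$ be the least powers of two with

$$\ell_0\ge240h\lambda/\varepsilon,\qquad J\ge\ell_0\log_2K .$$

We may assume $K\ge J\geq \ell_0$, since otherwise $n$ is bounded and enumeration suffices.

*A potential with bounded increments.* Let $u$ be the potential of an optimal labeling. On the integer points of the box define

$$u'(w)=\min_{w'}\Bigl(u(w')+\lambda(x_w-x_{w'})^++\lambda(y_{w'}-y_w)^+\Bigr),$$

where $w'$ ranges over the same points. The function $u'$ is monotone and integral, it satisfies $0\le u'\le u$, and it changes by at most $\lambda$ along a grid edge.

Suppose that $u'(w)<u(w)$. Since $u$ is monotone, one of the two penalty terms of a minimizer is positive. One step from $w$ to the left or upwards therefore decreases $u'$ by $\lambda$. There are at most $4WK$ grid lines, and the increments along each total at most $z(S)\le2K$. Hence $u'\ne u$ at no more than $8WK^2/\lambda$ integer points.

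Remove the label of every point whose image lies in a cell with such a corner. This affects at most

$$32W\Lambda K^2/\lambda\le(\varepsilon K/8)^2 \tag{6}$$

of the points not set aside. Let $\bar p$ be the upper left corner of the cell containing $p^*$. By (1), a chain $C$ of points which are still labeled, running from $p$ to $q$, satisfies

$$|C|\le u'(\bar q)-u'(\bar p)+3\lambda. \tag{7}$$

*The dynamic program.* We try every integer $\tau\le2K$. Subdivide $U$ dyadically down to *leaves* of side $\ell_0$. A square of side $\ell$ has *spacing* $g(\ell)=\max(1,\ell/J)$. Its *portals* are the boundary points whose coordinates are multiples of the spacing.

A *state* of a square with spacing $g$ assigns a value $F_j(w)$ to each label $j$ and each portal $w$. The values are multiples of $g$ in $[0,\tau]$, and for each $j$ they differ by at most $\lambda g$ at neighboring portals. A square has at most $\bigl((2K+1)(2\lambda+1)^{4J}\bigr)^h$ states. This is polynomial because $J=O(\log n)$.

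A *solution* chooses a state for every square, subject to the following conditions.

1. Children of the same square agree at common portals.
2. At a portal of a square, its value is the value of a child containing that portal, rounded down to a multiple of the spacing of the square.
3. The state of $U$ satisfies $F_j(w)\le F_{j'}(w')$ whenever $\varphi_j(w)\preceq\varphi_{j'}(w')$.
4. In each leaf, every $F_j$ is extended to all integer points of the leaf. The extension has integer values in $[0,\tau]$, it changes by at most $\lambda$ along an edge, and $F_j\circ\varphi_j^{-1}$ is monotone. Some input points of the leaf are labeled, so that each $j$-chain in the leaf satisfies (7) with $F_j\circ\varphi_j^{-1}$ in place of $u'$.

We compute, bottom up, a solution with the fewest unlabeled points. A leaf contains boundedly many points and has boundedly many extensions of a given state, so it is handled by enumeration. At any other square we enumerate the quadruples of states of its children. The running time is polynomial.

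For $\tau=z(S)$, rounding down the functions $u'\circ\varphi_j$ gives a solution. By (6), the computed solution then leaves at most $(\varepsilon K/8)^2$ points unlabeled. Lemma 1(b) covers them with at most $\varepsilon K/4$ sequences.

*Chains in a solution.* We show that every chain of a solution has at most $\tau+\varepsilon K/4$ points.

**Claim.** Let $w$ be an integer point on a side of a square $Q$ with spacing $g$, and let a leaf inside $Q$ contain $w$. For each label, the value of the leaf at $w$ differs by at most $5\lambda g$ from the value of $Q$ at either portal obtained by rounding $w$ along this side.

To see this, ascend from the leaf to $Q$, and at each square round $w$ down to a portal. If the spacing does not change, it equals 1 and the value stays the same. If it doubles to $g'$, the portal moves by at most one step of the child, and the value is rounded. The change is at most $\lambda g'/2+g'\le2\lambda g'$. These changes total at most $4\lambda g$. Rounding $w$ up in $Q$ instead costs at most another $\lambda g$. This proves the claim.

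Given a chain, take a path of cells across the box which moves right or down and contains the images of the chain. To a cell of the path inside $\varphi_j(U)$, assign the value of $F_j\circ\varphi_j^{-1}$ at its upper left corner, as determined by its own leaf. These values lie in $[0,\tau]$ and do not decrease within the image of a leaf. They can drop in two ways.

First, the path may pass between the images of two children of a square of side $\ell$. Apply the claim, in both children, to the upper left corner of the cell entered. By condition 1 and monotonicity in the leaf that is left, the drop is at most $10\lambda g(\ell)$. For each label and each $\ell$, there are at most $2K/\ell$ such passages.

Second, the path may leave one square $\varphi_j(U)$ and later enter another. The upper left corners of the first cell after leaving and the first cell after entering are in the order $\preceq$. Rounding both leftwards and upwards to images of portals of $U$ preserves this order. By the claim and condition 3, the drop is at most $10\lambda K/J$. This happens fewer than $h$ times.

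For each label, the path meets at most $2K/\ell_0$ leaves. Summing condition 4 over them, the size of the chain is at most

$$\tau+h\lambda K\Bigl(\frac6{\ell_0}+\frac{10}J+20\sum_{\ell=2\ell_0,4\ell_0,\dots,K}\frac{g(\ell)}\ell\Bigr)\le\tau+30h\lambda K\Bigl(\frac1{\ell_0}+\frac{\log_2K}J\Bigr)\le\tau+\frac{\varepsilon K}4 .$$

Partition the labeled points by Lemma 1(a), and return the best result over all $\tau$. Since $K<2\sqrt n$, the choice $\tau=z(S)$ gives the stated bound. □

**Corollary 9** *Fix a type.*

*(a) For every fixed $\Lambda$, there is a PTAS for permutations given with a $\Lambda$-sparse drawing.*

*(b) Fix $\mu\ge1$ and $\varepsilon>0$. Suppose that the input consists of $n$ independent points of $U$, each with its own density bounded by $\mu$. A deterministic polynomial time algorithm, which need not know the densities, finds a $(1+\varepsilon)$-approximate partition with probability $1-e^{-\Omega(n)}$.*

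**Proof.** A feasible set meets at most $2hK$ cells. Hence

$$z(S)\ge\frac{n-N_\Lambda}{4h\Lambda\sqrt n}. \tag{8}$$

Together with Theorem 8, this proves (a).

In (b), the expected number of other points in the cell of a given point is at most $\mu n/K^2\le\mu$. Thus $\mathbb EN_\Lambda\le\mu n/\Lambda$. Moving one point changes $N_\Lambda$ by at most $\Lambda+1$. By McDiarmid's inequality, $N_\Lambda\le2\mu n/\Lambda$ with probability $1-e^{-\Omega(n)}$ for each fixed $\Lambda$.

Using (8) with $\Lambda=\lceil4\mu\rceil$ gives $z(S)\ge\sqrt n/(8h\lceil4\mu\rceil)$. Now apply Theorem 8 with a sufficiently large constant $\Lambda$ and a sufficiently small error parameter. □

## 5 Online Algorithms

As in [6], the algorithm knows $n$ and assigns the elements to subsequences irrevocably, in their order of arrival. With *look-ahead* $L$, it sees $s_1,\dots,s_{\min(n,i+L)}$ before it assigns $s_i$.

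**Theorem 10** *Fix $\varepsilon>0$ and one of the problems* MONOTONE, $k$-MODAL, *or* UPPER $k$-MODAL *with fixed $k\ge1$. There is a randomized online algorithm with look-ahead $O(\sqrt n)$ which, on a uniformly random permutation $S_n$, uses at most $(1+\varepsilon)z(S_n)$ subsequences with probability $1-e^{-\Omega(\sqrt n)}$. Its expected running time is $O(n\log n)$ with unit cost real arithmetic. The implied constants depend on $k$ and $\varepsilon$.*

**Proof.** Choose $t>c$ and $\eta$ with $t+100h\eta^{1/4}<(1+\varepsilon)c$. The algorithm stores the plan and the number $m$ of Lemma 5, which do not depend on $n$.

It first draws two lists of $n$ independent uniform numbers and sorts them as $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Element $s_i$ is represented by $(x_i,y_{s_i})$. The resulting set is distributed as $n$ independent uniform points.

The label which BLOCK LABELING gives to a point depends only on the points in its block. With probability $1-e^{-\Omega(\sqrt n)}$, every column of blocks contains at most $2m\sqrt n$ points. These are consecutive in the input, so look-ahead $\lceil2m\sqrt n\rceil$ determines each label in time. The algorithm can recognize a larger column from the $x_i$, and labels its points arbitrarily.

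For UPPER $k$-MODAL, the images arrive from left to right. The greedy rule of Lemma 1(a) is therefore online. For $k$-MODAL, including $k=0$, we run it separately on the upper and the lower list of placements. A chain in the first list and a chain in the second always combine to a chain. In either case, the number of subsequences equals the size of a largest chain. Lemma 6 and the first inequality of Theorem 3 give the ratio.

There are $O(n)$ blocks. A block with $N$ points is solved by enumeration in time $2^{O(N)}$. This has bounded expectation, since $N$ is binomial with mean $m^2$. Sorting and the greedy rule take time $O(n\log n)$. □

**Remark.** The same procedure is an offline algorithm with these guarantees for every fixed type, including UNIMODEC. Lemma 5 proves that the stored plan exists, but it does not bound $m$ in terms of $\varepsilon$. The algorithm of Theorem 8 is fully explicit and uses no plan.

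## 6 Conclusions

On uniformly random permutations, minimum $k$-modal partitions obey a limit law for fixed $k$, and also when $k\to\infty$ with $k=o(n)$. For fixed $k$ they can be approximated arbitrarily well with look-ahead of order $\sqrt n$. On sparse permutations, an approximation scheme exists without any randomness assumption.

The following questions are not answered here.

- Does MONOTONE have a PTAS on all permutations, as asked in [6]? Our proof needs sparsity in (6), to bound the increments of the potential at small cost, and in (8), to turn an additive error into a relative one.
- What are the constants of Theorems 3 and 7? The proofs give no rate of convergence.
- Is look-ahead of order $\sqrt n$ necessary for ratios close to 1 on random permutations?
- Does the integrality gap of the models in [6] stay bounded away from 1 on random permutations, as the experiments there suggest?
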